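\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,times,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\alg}[1]{\texttt{#1}}

\title{Optimal Bayesian Regret for Arbitrarily Large Multi-Player Bandits without Collision Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal Bayesian regret of multi-player bandits without collision sensing, including its leading constant, uniformly in the size of the system. The means of the $K$ arms are independent draws from an unknown continuous positive density, and the unknown ratio of players to arms is bounded away from $0$ and $1$. We give a decentralized algorithm with regret $(\kappa+o(1))K\ln^2T$ for an explicit $\kappa$, and we prove that a central controller who knows the density cannot do better. The $o(1)$ tends to zero with the horizon $T$ at a rate that does not depend on $K$. The result therefore covers a fixed number of arms, as well as systems so large that no player can visit more than a vanishing fraction of the arms.
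\end{abstract}

\section{Introduction and Contribution}

\subsection{Multi-player Bandits without Collision Information}

There are $K\ge2$ arms, $M<K$ players and $T$ rounds. In round $t$, player $i$ picks an arm $\pi_i(t)$. Her reward $r_i(t)$ equals $X_{\pi_i(t)}(t)$ if nobody else picked that arm, and $0$ otherwise. Given the means $\mu_1,\dots,\mu_K$, the $X_k(t)$ are independent Bernoulli variables with $\EE X_k(t)=\mu_k$.

A player sees only her own actions and rewards, so a collision looks the same as an unlucky draw. The players are anonymous: they run the same program with independent private randomness. They share a clock and a numbering of the arms. They know $K$ and $T$, but not $M$.

\subsection{Large Random Systems}

Huang, Combes and Trinh \cite{huang} removed the dependence on the worst arm from the regret bounds of \cite{boursier,shi}. One of their motivations was a wireless system with many channels of independent random quality, in which the worst channel is almost certainly very poor. We ask how well the players can do in such a system. Throughout the paper we assume that
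\begin{itemize}
\item $\mu_1,\dots,\mu_K$ are i.i.d.\ with a density $f$ that is continuous and positive on $[0,1]$;
\item $\alpha K\le M\le(1-\alpha)K$ for some $\alpha>0$.
\end{itemize}
The players know neither $f$ nor $\alpha$. The smallest mean and the gap between the $M$-th and $(M+1)$-th largest means are then both typically of order $1/K$.

\subsection{Regret Minimization}

Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means. The Bayesian regret is
\[
R(T)=\EE\Big[T\sum_{i=1}^M\mu_{(i)}-\sum_{t=1}^T\sum_{i=1}^Mr_i(t)\Big],
\]
where the expectation includes the draw of the means. The usual asymptotic analysis fixes $K$ and lets $T$ grow. It hides any coordination cost that depends on $K$ alone, although this cost may dominate in a large system. We impose no relation between $K$ and $T$.

\subsection{Related Work}

For fixed means, the centralized problem was solved asymptotically in \cite{anantharam}; see also \cite{komiyama}. With collision sensing, players can find distinct arms by musical chairs \cite{rosenski}, exchange bits through deliberate collisions \cite{boursier}, and match the centralized constant as $T\to\infty$ \cite{wang}. Without sensing, logarithmic regret was obtained in \cite{lugosi,boursier,shi}, and without prior information on the means in \cite{huang}. Later work treats unknown collision rewards \cite{pacchiano}, faster synchronization of two players \cite{zhang}, and adversarial rewards \cite{gan}. The regret bounds per player in these decentralized works grow with $K$ when $M$ is proportional to $K$. Those in Table~\ref{tab} exceed the trivial bound $MT$ once $K$ is much larger than $\sqrt T$.

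For one player and fixed $K$, Lai \cite{lai} showed that the optimal Bayesian regret is asymptotically an explicit multiple of $\ln^2T$. Finite-time bounds of this order are given in \cite{atsidakou}. A single player facing a growing number of arms is studied in \cite{bayati,chan}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Regret bound for $M=K/2$ & Input besides $K,T$\\
\hline
SIC-MMAB2 \cite{boursier} & contains $K^3(\ln T)/\mu_{(K)}$ & lower bound on $\mu_{(K)}$\\
Huang et al.\ \cite{huang} & contains $K^3\ln T$ & none\\
Gan \cite{gan} & $O(K^2\sqrt T\ln^2(KT))$ & $M$, player labels\\
Theorem~\ref{th:upper} & $(\kappa+o(1))K\ln^2T$ & none\\
\hline
Lower bound, Theorem~\ref{th:lower} & $(\kappa-o(1))K\ln^2T$ & $f$, $M$, central control\\
\hline
\end{tabular}
\caption{Regret in large systems. The first three bounds hold for fixed means. The last two concern the average over the means.}
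\label{tab}
\end{table}

\subsection{Our Contribution}

Let $\vartheta$ be the $M$-th largest of $K-1$ independent draws from $f$, and define
\[
\kappa=\kappa(f,K,M)=\tfrac12\,\EE\big[f(\vartheta)\,\vartheta(1-\vartheta)\big].
\]
We prove that the optimal regret is
\[
(\kappa+o(1))\,K\ln^2T\qquad\text{as }T\to\infty,\text{ uniformly in }K\text{ and }M,
\]
both for our players and for a central controller who knows $f$ and $M$. For uniformly distributed means this reads
\[
(1+o(1))\,\frac{M(K-M)}{2(K+1)}\,\ln^2T .
\]
To first order, then, nothing is gained from collision sensing, central control or knowledge of $f$ and $M$, whatever the size of the system. For $M=1$ the formula is Lai's constant for Bernoulli arms. To our knowledge, even a polylogarithmic bound on the regret per player that is independent of $K$ is new in the decentralized problem, with or without sensing.

There are two obstacles. First, the players have no time to count themselves or to report to a leader. Nor can they split into small independent teams: we show that teams of $B\ll K$ arms lose $\Omega(T/B)$ per arm. Our players start in small teams, where almost all of them find an arm to keep. The few who remain then cooperate over a much longer range.

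Second, the exact constant requires that exploration displace only arms that are barely optimal. For fixed $K$ one can leave all exploration to the player on the $M$-th best arm \cite{wang}, but one player is too slow in a large system. We assign about $\sqrt{\ln T}$ doubtful arms to each explorer. Many estimates are then wrong at any given time, so we compare arms with a trimmed estimate of $\mu_{(M)}$.

We borrow musical chairs from \cite{rosenski}, hopping and signalling by collisions from \cite{boursier}, doubling with a veto from \cite{huang}, and the confidence level $n/T$ after $n$ samples from \cite{lai}. Signals are also spread over many arms in \cite{zhang,gan}. Our result concerns the average over the means and does not replace the bounds for fixed means. The parameters are chosen to keep the proof short, and we make no claim about moderate horizons.

\section{Algorithm and Analysis}

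The algorithm has four steps. Each is described below with a lemma, and all proofs are in the appendix. The constants $c,C>0$ and the symbols $O(\cdot)$ and $o(\cdot)$ depend only on $f$ and $\alpha$, and $T$ is taken large in terms of $f$ and $\alpha$. Set
\[
\lambda=\ln T,\quad \varepsilon=\lambda^{-1/6},\quad A=\lceil\lambda^{1/2}\rceil,\quad w=\lceil\lambda^{7/6}\rceil,\quad h=\lceil\lambda^{9}\rceil,\quad b=\lceil\lambda^{13}\rceil .
\]
The analysis also uses $v(x)=x(1-x)$, the average $\bar\mu$ of the $K$ means, and the quantile $q$ defined by $\int_q^1f=M/K$. Note that $c\le q\le 1-c$.

\subsection{Step 1: Forming Cells}

If $K<2b$, all arms form one \emph{cell}. Otherwise we cut them into $\lfloor K/b\rfloor$ intervals, called cells, with sizes in $[b,2b)$. If there are fewer than $2T$ cells, they form one \emph{block}. Otherwise consecutive cells are gathered into blocks of between $T$ and $2T$ cells. A block has at most $T^2$ arms.

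Each player draws a uniform arm and joins its cell. She never plays outside her block. If she cannot carry out an instruction, she plays any arm of her cell.

A \emph{group} is a cell or a block, together with its players. Consider a group with $B$ arms and $\nu$ players. Its \emph{optimal arms} are its $\nu$ best arms, its \emph{optimum} is the sum of their means, and its \emph{threshold} $\theta$ is the smallest of these means.

Number the arms of the group modulo $B$. To use \emph{channel} $a$ is to play arm $a+t \bmod B$ in round $t$. Different channels never collide, and a channel does not stay on a poor arm. A \emph{slot} consists of $L$ consecutive rounds. To transmit a bit, the receiver uses an agreed nonzero channel for one slot. The sender uses the same channel to send $1$, and channel $0$ to send $0$. The receiver reads $0$ if and only if she gets a positive reward. Idle players use channel $0$. Up to $B-1$ disjoint pairs can transmit at once.

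\alg{Setup} chooses $L$ and ranks the players of each cell. Its counting routine, given in Appendix~\ref{app:count}, runs for a fixed number $O(\ln^2\lambda)$ of slots.

\begin{algorithm}[h]
\caption{\alg{Setup} (for each player, within her cell)}
\begin{algorithmic}
\FOR{$p=0,1,2,\dots$}
\STATE $L\gets2^pw$
\STATE If $K<w$, play uniform arms for $L$ rounds, and \emph{veto} this $p$ if the total reward is below $w$
\STATE For one slot, use a new uniform channel in each round until a reward is obtained, then keep that channel as a \emph{seat}
\STATE Run \alg{Count} to learn the number $\nu$ of players, a rank in $\{1,\dots,\nu\}$, and the number of vetoes
\STATE Exit if you did not veto and the number of vetoes is zero
\ENDFOR
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:clean} lists the concentration events that we need in a block. When all of them hold, we say that the block has a \emph{clean run}.

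\begin{lemma}\label{lem:setup}
Each block has a clean run with probability at least $1-T^{-2}$. On a clean run:
(i) its players exit \alg{Setup} together after $O(L\ln^2\lambda)$ rounds, with correct counts and distinct ranks in each cell;
(ii) $L=w$ if $K\ge w$, and $L\le12w/\bar\mu$ otherwise;
(iii) every later bit is read correctly. When there are several cells, (iii) holds even if arms with means above $q/2$ are occupied by other players.
\end{lemma}

\subsection{Step 2: Sorting without a Leader}

The $m$ \emph{active} players of a group maintain a list with $(A+1)m$ positions. At first all players are active. A position is either blank or holds the \emph{record} of an arm: its index in the group and the sum of its recorded rewards. The initial list holds the arms of the cell in order, followed by blanks.

The arms in the first $m$ positions are the \emph{incumbents}, and the other arms on the list are the \emph{challengers}. Position $i\le m$ belongs to the player of rank $i$. Positions $m+(i-1)A+1,\dots,m+iA$ belong to the player of rank $m+1-i$. We sort by decreasing empirical mean, with ties broken by index and blanks last. After a sort, the challengers are therefore held by the players whose incumbents look worst.

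\begin{lemma}\label{lem:sort}
Suppose that a group has $B$ arms and $m\le B$ ranked active players who know $m$, and that bits are read correctly. A list of $\beta$-bit records can be sorted in $O(A\beta\ln^2(AB))$ slots. A player of known rank can broadcast $\beta$ bits in $O(\beta\ln B)$ slots.
\end{lemma}

Within cells we pad these operations to the duration needed for $2b$ arms and players. All cells then keep the same schedule.

\subsection{Step 3: Coarse Exploration and Retirement}

Exploration proceeds in phases. Let $n_0=0$, $n_1=\lceil\lambda\rceil$ and $n_j=\lceil(1+\varepsilon)n_{j-1}\rceil$ for $j\ge2$. Put
\[
d_j=n_j-n_{j-1},\qquad \delta_j=\sqrt{\lambda/n_j}.
\]
After phase $j$, each arm $k$ on the list has $n_j$ recorded rewards, with average $\hat\mu_{k,j}$. Let $J_0$ be the first $j$ with $n_j\ge\lambda^{11}$, and $J$ the first $j$ with $n_j\ge T$. Then $\delta_{J_0}\sim\lambda^{-5}$, $J_0=O(\varepsilon^{-1}\ln\lambda)$ and $J=O(\lambda^{7/6})$.

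\begin{algorithm}[h]
\caption{\alg{Phase}$(j,r_j,\rho_j)$ (for each active player)}
\begin{algorithmic}
\STATE Sort the list
\STATE If $K<2b$, the holder of position $m+1$ broadcasts whether it is blank; if so, play your incumbent until time $T$
\STATE Play your incumbent for $Ad_j$ rounds and record the first $d_j$ rewards; the average of all $Ad_j$ rewards is its \emph{fresh mean}
\FOR{each of your other $A$ positions}
\STATE If it holds a challenger, play that arm for $d_j$ rounds and record the rewards
\STATE Otherwise play your incumbent for $d_j$ rounds without recording
\ENDFOR
\STATE Sort the $m$ fresh means as a separate list, and broadcast the $r_j$-th smallest, $\hat\theta_j$
\STATE \emph{Reject} each challenger $k$ with $\hat\mu_{k,j}<\hat\theta_j-\rho_j$ by blanking its record
\end{algorithmic}
\end{algorithm}

Averages are transmitted exactly, as integer sums. Each cell runs the \emph{coarse} phases $j\le J_0$ with $r_j=1$ and $\rho_j=3\delta_j$.

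If there are several cells, each of them then sorts once more, and all its players except the last $h$ ranks \emph{retire}. A retired player plays her incumbent until time $T$. The $i$-th remaining player of the $a$-th cell of a block takes rank $(a-1)h+i$ in the block and brings her records with her. The block now has one list, and its number $m$ of active players is known without counting. If there is only one cell, nobody retires.

\begin{lemma}\label{lem:coarse}
Consider a clean run of a block with threshold $\theta$.
(i) No cell rejects one of its own optimal arms in a coarse phase. The arms rejected in these phases have means at most $\theta-\delta_{J_0}/4$, and all other arms have means at least $\theta-12\delta_{J_0+1}$.
(ii) Retiring players hold no challenger, and their arms have means at least $\theta+c\lambda^{-4}>q/2$.
(iii) The optimum of the block exceeds the sum of the optima of its cells by at most $C\lambda$ per cell.
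\end{lemma}

\subsection{Step 4: Fine Exploration}

The active players of each block run the \emph{fine} phases $j>J_0$ on the channels of the block. If the block has $B$ arms, they use
\[
r_j=\Big\lceil\frac{B}{\lambda\sqrt{n_j}}\Big\rceil,\qquad
\rho_j=\big(\psi_j(\hat\theta_j)+7\varepsilon\big)\delta_j,
\]
where
\[
\psi_j(x)=\sqrt{2v(x)\ell_j},\qquad \ell_j=\Big(1-\frac{\ln n_j}{\lambda}\Big)_+ .
\]
A fresh mean uses many more samples than a record, so its error is small compared with $\delta_j$. Discarding the lowest $r_j-1$ fresh means removes the effect of the few poor arms that are incumbents by chance. The radius $\rho_j$ is small enough that some optimal arms may be rejected, and the analysis accounts for this.

We call the rounds spent in \alg{Setup}, sorting or broadcasting \emph{communication rounds}, and all other rounds \emph{sampling rounds}.

\begin{lemma}\label{lem:fine}
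Measure the regret of a block with $B$ arms against its own optimum, and count it only on a clean run. Its expectation is at most $(\kappa+o(1))B\lambda^2$ over the sampling rounds, and $O(B\lambda^{11/6}\ln^4\lambda)$ over the communication rounds.
\end{lemma}

\subsection{Putting it all Together}

Each player joins a cell, runs \alg{Setup} and the coarse phases, and then either retires or runs the fine phases. Play is cut off at time $T$. Only $K$ and $T$ are used as inputs.

\begin{theorem}\label{th:upper}
For each $f$ and $\alpha$ there is a function $e(T)\to0$ such that, for all $K\ge2$ and $\alpha K\le M\le(1-\alpha)K$, this algorithm satisfies
\[
R(T)\le\big(\kappa(f,K,M)+e(T)\big)K\ln^2T .
\]
\end{theorem}

A \emph{centralized} algorithm picks $M$ distinct arms in each round and observes their rewards. It can simulate any decentralized algorithm, with or without sensing, and earn at least as much.

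\begin{theorem}\label{th:lower}
For each $f$ there is a function $e'(T)\to0$ such that, for all $1\le M<K$, every centralized algorithm, even one that knows $f$, satisfies
\[
R(T)\ge\big(\kappa(f,K,M)-e'(T)\big)K\ln^2T .
\]
\end{theorem}

Let $F$ be the distribution function of $f$. Then $F(\vartheta)$ has law $\mathrm{Beta}(K-M,M)$, so $\EE v(F(\vartheta))=\frac{M(K-M)}{K(K+1)}$. This gives the formula for uniform means. Since $v(x)\ge c\,v(F(x))$, it also gives $\kappa\ge c$. Hence the ratio of our regret to the optimal centralized regret tends to $1$ uniformly in $K$ and $M$.

Our blocks have at most $T$ times a power of $\ln T$ arms. The last result shows that cooperation over about this range is necessary.

\begin{proposition}\label{prop:teams}
Fix a partition of the arms into $D$ nonempty sets. If each player is confined to one set, chosen independently of the means, then $R(T)\ge T(cD-C)$.
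\end{proposition}

In particular, when $K\ge T$, regret $O(K\ln^2T)$ requires sets of average size $\Omega(T/\ln^2T)$.

\section{Conclusion}

When channel qualities are independent and random, anonymous players without collision sensing match the best central controller to first order, however many of them there are. Agreement among all players is not needed, and in a large system only a vanishing fraction of them ever communicates outside a cell of polylogarithmic size. We leave open whether the same holds when $M/K$ tends to $0$ or $1$, and whether a regret per player that is independent of $K$ can be achieved at the optimal rate for every fixed vector of means.

\appendix
\section{Proofs}

In the regret we replace each collision-free reward by its mean, which leaves the expectation unchanged. We write $f_-$ and $f_+$ for the minimum and maximum of $f$ on $[0,1]$, and set $f=0$ elsewhere. We often use that $d_j\ge\varepsilon n_j/2$, and that $n_j/n_{j-1}=1+o(1)$ uniformly in $j\ge2$.

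\subsection{Technical Results}

\begin{proposition}[Standard concentration inequalities]
Let $\hat\mu$ be the average of $n$ independent Bernoulli variables with mean $\mu$, and let $x>0$. Then
\begin{align*}
&\PP(|\hat\mu-\mu|>x)\le2e^{-2nx^2} &&\text{(Hoeffding)},\\
&\PP(\hat\mu\le\mu/2)\le e^{-n\mu/8},\quad \PP(\hat\mu\ge2\mu')\le e^{-n\mu'/3}\text{ for }\mu'\ge\mu &&\text{(Chernoff)},\\
&\PP\big(\pm(\hat\mu-\mu)\ge\sqrt{2v(\mu)x/n}+x/n\big)\le e^{-x}\text{ for each sign}&&\text{(Bernstein)}.
\end{align*}
\end{proposition}

Take $B$ independent means with density $f$, fix $1\le\nu<B$, and let $\theta=\mu_{(\nu)}$. Define
\[
N(x)=\#\{k:0<|\mu_k-\theta|\le x\},\qquad G_i=\mu_{(\nu-i)}-\theta,\qquad V=\max_{1\le i<\nu}\frac{BG_i}{i},
\]
with $V=0$ if $\nu=1$.

\begin{proposition}[Means near the threshold]\label{prop:order}
For all $x>0$,
\[
\EE N(x)\le CBx,\qquad \EE\big[N(x)^4\indic\{N(x)\ge4\}\big]\le C(Bx)^4,\qquad \EE V^2\le C.
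\]
If $\vartheta'$ is the $\nu$-th largest of $B-1$ draws from $f$ and $a(\cdot)\ge0$ is measurable, then
\begin{equation}\label{eq:palm}
\EE\sum_k(\theta-\mu_k)\indic\{0<\theta-\mu_k\le a(\theta)\}=B\,\EE\int_0^{a(\vartheta')}xf(\vartheta'-x)\,dx .
\end{equation}
\end{proposition}

\noindent\emph{Proof.} If $s$ given arms are all counted in $N(x)$, then $\theta$ is an order statistic of the other arms, with rank between $\nu-s$ and $\nu$. By independence this event has probability at most $(s+1)(2f_+x)^s$. So the $s$-th factorial moment of $N(x)$ is at most $(s+1)(2f_+Bx)^s$. The cases $s=1$ and $s=4$ give the first two bounds.

The variable $F(\theta+G_i)-F(\theta)\ge f_-G_i$ is distributed as the $i$-th smallest of $B$ uniform variables. For $y\ge2/f_-$, Chernoff's inequality gives $\PP(G_i>yi/B)\le e^{-f_-yi/8}$. Summing over $i$ gives an exponential tail for $V$.

Finally, $\mu_k<\theta$ holds exactly when $\mu_k$ is below the $\nu$-th largest of the other means, and $\theta$ then equals that mean. This gives \eqref{eq:palm}. \hfill$\square$

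\medskip
For a group with $\nu$ players and optimum $\OPT$, let $\Phi(x)=\nu x+\sum_k(\mu_k-x)_+$. This function is additive over disjoint groups. If $1\le\nu<B$, then $\Phi(x)-\OPT$ is the sum of $(x-\mu_k)_+$ over the optimal arms and of $(\mu_k-x)_+$ over the others. Hence
\begin{equation}\label{eq:phi}
0\le\Phi(x)-\OPT\le|x-\theta|\cdot\#\{k:\mu_k\text{ lies between $x$ and $\theta$, inclusive}\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:setup}}\label{app:clean}

For each arm $k$ and phase $j\le J$, draw $Ad_j$ independent rewards in advance. The first $d_j$ are its recorded rewards, and all of them form its fresh mean. These draws are used as long as the protocol has run correctly, and the $X_k(t)$ are used for every other pull. This does not change the law of the process, and it defines $\hat\mu_{k,j}$ and the fresh means for all $k$ and $j$.

A run of a block is clean if the following four conditions hold. In (C1) and (C2), $B$, $\nu$ and $\theta$ refer in turn to the block and to each of its cells.
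\begin{itemize}
\item[(C1)] Every subinterval of $[0,1]$ of length $x$ contains between $cBx-C\lambda$ and $C(Bx+\lambda)$ means.
\item[(C2)] If there are several cells, then $|\nu/B-M/K|\le C\sqrt{\lambda/B}$ and $|\theta-q|\le C\sqrt{\lambda/B}$.
\item[(C3)] For all $k$ and $j\le J$, we have $|\hat\mu_{k,j}-\mu_k|\le2\delta_j$, and the fresh mean is within $3\varepsilon\delta_j$ of $\mu_k$.
\item[(C4)] None of the failures of probability $e^{-cw}$ described below occurs.
\end{itemize}

{\bf Means and estimates} Condition (C1) is trivial if $B=O(\lambda)$. Otherwise cut $[0,1]$ into equal intervals with length between $C'\lambda/B$ and $2C'\lambda/B$, for a large constant $C'$. Each count is within a factor $2$ of its expectation except with probability $2T^{-8}$, and these events imply (C1).

For (C2), $\nu$ is binomial with mean $BM/K$, so Bernstein's inequality applies. The number of means above $q\pm x$ is binomial, and its expectation differs from $BM/K$ by at least $f_-Bx$. Hoeffding's inequality with $x=C\sqrt{\lambda/B}$ then locates $\theta$. The failure probability is $O(T^{-8})$ per group. In all cases we now have $\alpha B/2\le\nu\le(1-\alpha/2)B$.

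Each inequality in (C3) fails with probability at most $2T^{-8}$, by Hoeffding's inequality and $A\varepsilon^3\ge1$.

{\bf Channels} Suppose that $K\ge w$. In $w$ rounds a channel visits $w$ distinct arms. By Chernoff's inequality, at least $cw$ of them have means in $[q/4,q/2]$, except with probability $e^{-cw}$. Given this, one of the corresponding draws $X_k(t)$ equals $1$, except with probability $e^{-cw}$.

Suppose instead that $K<w$, and call $p$ \emph{safe} if $2^p\bar\mu>1/2$. For safe $p$, the means visited in $L=2^pw$ rounds sum to at least $\lfloor L/K\rfloor K\bar\mu\ge w/4$. Again some draw equals $1$, except with probability $e^{-cw}$. When $K\ge w$ we call $p=0$ safe.

We require these events for every channel, starting round and safe $p$ within the horizon. A receiver who is alone on her channel then gets a reward, and a receiver who is joined by the sender never does.

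{\bf Seats} Fix a safe $p$ and a player. While she is unseated, let $y_t$ be her conditional probability of finding a seat in round $t$. It is at least $1/(eB)$ times the sum of the current means of the channels that are not yet seats, since $(1-1/B)^{B-1}\ge1/e$. At least $\alpha B/2$ channels never become seats, and the means along each of them sum to at least $cw$. So $\sum_ty_t\ge cw$ on every path on which she stays unseated. The process $\indic\{\text{unseated after round }t\}\exp(\sum_{t'\le t}y_{t'})$ is a supermartingale. She therefore stays unseated with probability at most $e^{-cw}$. If everyone is seated, the seats are distinct and \alg{Count} is correct.

{\bf Vetoes} Let $K<w$. During the test, a player's rewards are independent Bernoulli variables with mean in $[\bar\mu/e,\bar\mu]$. Except with probability $e^{-cw}$, she vetoes if $p$ is not safe, and she does not veto if $2^p\bar\mu\ge6$. So nobody exits at an unsafe $p$. At a safe $p$ everybody learns the true number of vetoes and takes the same decision. All players thus exit together, at a safe $p$ with $2^p\bar\mu\le12$. If $K\ge w$, they all exit at $p=0$.

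There are polynomially many events of probability $e^{-cw}$ as a function of $T$, and $w/\lambda\to\infty$. There are $O(T^3)$ events of probability $O(T^{-8})$. A union bound completes the proof.

\subsection{Proof of Lemma~\ref{lem:sort}}

Batcher's network \cite{batcher} sorts $n$ items in $O(\ln^2n)$ layers. Each layer compares and possibly swaps disjoint pairs of positions, fixed in advance. Take $n=(A+1)m$. After comparisons internal to a player are removed, a layer defines a multigraph on the players with degree at most $A+1$. Greedy edge colouring, which every player can compute, splits it into at most $2A+1$ matchings. A matching has at most $B/2\le B-1$ pairs, so each pair gets its own nonzero channel and exchanges its two records in $2\beta$ slots. For a broadcast, double the set of informed players $\lceil\log_2m\rceil$ times.

\subsection{Proof of Lemma~\ref{lem:coarse}}

{\bf Estimates valid in every phase} Let $S_j$ be the set of arms on the list at the start of phase $j$, and let $\theta_j$ be its $m$-th largest mean. Incumbents are never rejected, so $|S_j|\ge m$. The initial list has room for all arms of the cell because $(A+1)\nu\ge B$. By (C3),
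\begin{equation}\label{eq:order}
\text{if $k$ is sorted before $k'$ in phase $j$, then }\mu_{k'}\le\mu_k+5\delta_j .
\end{equation}
(For $j=1$ this holds since $5\delta_1\ge1$.) So the mean of the arm in position $i$ is within $5\delta_j$ of the $i$-th largest mean in $S_j$. In particular, incumbents have means at least $\theta_j-5\delta_j$, and challengers have means at most $\theta_j+5\delta_j$. Since $\rho_j\le3\delta_j$ in every phase, (C3) gives
\begin{equation}\label{eq:survive}
\hat\theta_j\ge\theta_j-6\delta_j,\qquad \mu_k\ge\theta_j-11\delta_j\quad\text{for every $k$ that survives phase $j$}.
\end{equation}

{\bf Statement (i)} Let $\theta'$ be the threshold of a cell. In a coarse phase $r_j=1$, so $\hat\theta_j\le\theta_j+3\varepsilon\delta_j$. A rejected arm then has mean at most $\theta_j-\delta_j/2$. By induction, no optimal arm of the cell is rejected and $\theta_j=\theta'$. By (C2), $|\theta'-\theta|\le C\lambda^{-6}=o(\delta_{J_0})$. Together with \eqref{eq:survive}, this proves (i).

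{\bf Statement (ii)} At the last sort in a cell, the number of challengers equals the number of surviving arms with means below $\theta'$. By \eqref{eq:survive} and (C1), this is $O(\lambda^8)\le Ah$. So the last $h$ ranks hold them all. By (C1), the $h$-th mean above $\theta'$ exceeds $\theta'$ by at least $ch/b\ge c\lambda^{-4}$. The sort has error $O(\lambda^{-5})$ by \eqref{eq:order}, and $|\theta'-\theta|$ and $|\theta-q|$ are $O(\lambda^{-6})$. This proves (ii).

{\bf Statement (iii)} The optimum of the block is the sum of $\Phi(\theta)$ over its cells. By \eqref{eq:phi}, (C1) and (C2), each term exceeds the optimum of its cell by at most $C\sqrt{\lambda/b}\,(\sqrt{\lambda b}+\lambda)\le C\lambda$.

\subsection{Proof of Lemma~\ref{lem:fine}}

We condition on the number of players in each cell. Pathwise statements refer to a clean run. The auxiliary variables below are defined on every run, and we drop the indicator of a clean run when taking their expectations. To bound the regret of sampling rounds, we may let all $J$ phases run and ignore the stopping instruction, since a phase without challengers plays the same arms as stopping does.

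{\bf Notation} In phase $j$, the symbols $B$, $\theta$, $N(\cdot)$, $G_i$ and $V$ refer to the group that runs it: a cell for $j\le J_0$, and the whole block afterwards. Let $\OPT(S_j)$ be the sum of the $m$ largest means in $S_j$. Put
\[
u_j=\varepsilon^2\delta_j,\qquad \zeta=e^{-\lambda^{1/3}},\qquad N_j=N(12\delta_j),\qquad H_j=\frac{VN_j^2\,\indic\{N_j\ge4\}}{AB}.
\]
The number $\zeta$ is smaller than every fixed negative power of $\lambda$. Proposition~\ref{prop:order} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:moments}
\EE N_j\le CB\delta_j,\qquad \EE H_j\le CB\delta_j^2/A.
\end{equation}

By Lemma~\ref{lem:coarse}, retired arms are optimal for the block, and $S_{J_0+1}$ contains its other $m$ optimal arms. Hence $\theta_j=\theta$ for $j\le J_0+1$, and $\theta_j\le\theta$ afterwards. Call phase $j$ \emph{aligned} if $\theta_j\ge\theta-u_j$. Let $j^*$ be the first phase that is not aligned, with $j^*=\infty$ if all $J$ phases are aligned.

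Let $s_j=|S_j|-m$ be the number of challengers. It is also the number of means in $S_j$ below $\theta_j$. By \eqref{eq:survive} and Lemma~\ref{lem:coarse}(i),
\begin{equation}\label{eq:band}
\mu_k\ge\theta-12\delta_j\ \text{ for all }k\in S_j,\qquad s_j\le N_j\qquad(2\le j\le j^*).
\end{equation}
If $s_j\ge1$, the challengers displace only the last $g_j=\lceil s_j/A\rceil$ incumbents. We have $G_0=0$, and $g_j\ge2$ implies $s_j>A\ge4$. Therefore, for $2\le j\le j^*$,
\begin{equation}\label{eq:H}
s_jG_{g_j-1}\le H_j .
\end{equation}

Let $Q_j=C_1(B\delta_j+\lambda)$ for a large constant $C_1$. Call an arm \emph{near} if its true rank is within $Q_j$ of the rank of $\theta$. By (C1), $N_j\le Q_j$, and for $2\le j\le j^*$ with $s_j\ge1$, every arm with mean in $[\theta-12\delta_j,\theta+G_{g_j-1}+5\delta_j]$ is near. We also have
\begin{equation}\label{eq:rank}
\text{at most $m-i$ arms of $S_j$ have means above }\theta+G_{i-1}\qquad(1\le i\le\min\{m,Q_j\}).
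\end{equation}
This is immediate if nobody has retired. Otherwise (C1) gives $G_{i-1}\le C(i+\lambda)/B=O(\lambda^{-5})$. By Lemma~\ref{lem:coarse}(ii), the $i$ worst optimal arms are then among the $m$ optimal arms that were not retired, and \eqref{eq:rank} follows.

For $j\ge2$, an \emph{outlier} is a near arm for which $\hat\mu_{k,j-1}$ or $\hat\mu_{k,j}$ differs from $\mu_k$ by more than $u_j$. Let $O_j$ be the number of outliers. As $n_ju_j^2=\lambda^{1/3}$, Hoeffding's inequality gives
\begin{equation}\label{eq:outliers}
\EE[O_j\mid\mu]\le C\zeta Q_j .
\end{equation}

{\bf The trimmed threshold} Let $J_0<j<j^*$. We have $r_j\le m$, because $m\ge\max\{1,cB\lambda^{-4}\}$, and also $r_j\le Q_j$. Condition (C1) gives $V\le C\lambda$, so $G_{r_j-1}\le V(r_j-1)/B\le C/\sqrt{n_j}\le\varepsilon\delta_j$. By \eqref{eq:rank}, at least $r_j$ incumbents have means at most $\theta+\varepsilon\delta_j$. With (C3) and \eqref{eq:survive} we obtain
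\begin{equation}\label{eq:threshold}
\theta-7\delta_j\le\hat\theta_j\le\theta+4\varepsilon\delta_j .
\end{equation}
Since $|\sqrt{v(x)}-\sqrt{v(y)}|\le\sqrt{|x-y|}$ and $\delta_j\le\lambda^{-5}$, this implies
\begin{equation}\label{eq:psi}
|\psi_j(\hat\theta_j)-\psi_j(x)|\le\varepsilon\qquad\text{for $x\in[0,1]$ with }|x-\theta|\le5\delta_j .
\end{equation}

{\bf Errors in the choice of incumbents} Let $2\le j<j^*$. Pair the incumbents that are not among the best $m$ arms of $S_j$ with the challengers that are. In each pair the two means lie on either side of $\theta_j$ and differ by at most $5\delta_j$, so both arms are near. If the pair contains no outlier, they differ by at most $2u_j$, and the lower one lies in $[\theta-3u_j,\theta)$. Hence at most $O_j$ incumbents have means below $\theta-3u_j$, and
\begin{equation}\label{eq:greedy}
\OPT(S_j)-\sum_{k\text{ incumbent}}\mu_k\le2u_jN(3u_j)+5\delta_jO_j .
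\end{equation}

{\bf Survivors of a fine phase} For $J_0<j<j^*$, put $a_j=(\psi_j(\theta)+13\varepsilon)\delta_j$. We claim that
\begin{equation}\label{eq:stragglers}
\#\{k\in S_{j+1}:\mu_k<\theta-a_j\}\le C\lambda^{3/2}O_j .
\end{equation}
If $O_j<r_j$, then fewer than $r_j$ incumbents have means below $\theta-3u_j$, so $\hat\theta_j\ge\theta-4\varepsilon\delta_j$. A surviving challenger that is not an outlier has mean at least $\hat\theta_j-\rho_j-u_j\ge\theta-a_j$, by \eqref{eq:psi}. Counting incumbents too, the left side of \eqref{eq:stragglers} is at most $2O_j$. If $O_j\ge r_j$, the left side is at most $N_j\le Q_jO_j/r_j$. Since $r_j\ge\max\{1,B\delta_j\lambda^{-3/2}\}$, we have $Q_j/r_j\le C\lambda^{3/2}$, and the claim follows.

{\bf Displaced incumbents} Let $2\le j<j^*$ and $s_j\ge1$, and put $z=\theta+G_{g_j-1}$. By \eqref{eq:rank}, at most $m-g_j$ arms of $S_j$ have means above $z$. By \eqref{eq:order}, every displaced incumbent has mean at most $z+5\delta_j$.

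The displaced incumbents with means above $z+2u_j$ can be paired with distinct arms in the first $m-g_j$ positions whose means are at most $z$. Both arms of such a pair are near, and one of them must be an outlier. So there are at most $O_j$ such incumbents. Write $i(k)$ for the incumbent that challenger $k$ displaces. Each incumbent is displaced by at most $A$ challengers, so \eqref{eq:H} gives
\begin{equation}\label{eq:displace}
\sum_{k\text{ challenger}}(\mu_{i(k)}-\theta)\le H_j+2u_jN_j+5A\delta_jO_j .
\end{equation}

{\bf Regret of the aligned phases} For $2\le j<j^*$, let $\mathcal R_j$ be the regret of the active players in the sampling rounds of phase $j$, measured against $\OPT(S_j)$. Set $\mathcal R_j=0$ if $j\ge j^*$ or the run is not clean. For $2\le j<j^*$,
\[
\mathcal R_j=2Ad_j\Big(\OPT(S_j)-\sum_{k\text{ incumbent}}\mu_k\Big)+d_j\sum_{k\text{ challenger}}\big[(\mu_{i(k)}-\theta)+(\theta-\mu_k)\big],
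\]
and this vanishes if $N_j=0$. For $j\ge J_0+2$, inequalities \eqref{eq:band}, \eqref{eq:greedy}, \eqref{eq:stragglers} and \eqref{eq:displace} yield
\begin{align}
\frac{\mathcal R_j}{d_j}\le{}&\sum_k(\theta-\mu_k)\indic\{0<\theta-\mu_k\le a_{j-1}\}+4Au_jN(3u_j)+H_j+2u_jN_j\notag\\
&+C\lambda^{3/2}\delta_j(O_j+O_{j-1})\indic\{N_j\ge1\}.\label{eq:phase}
\end{align}
By Proposition~\ref{prop:order} and \eqref{eq:moments}, the three middle terms have total expectation at most
\[
CB\delta_j^2(A\varepsilon^4+1/A+\varepsilon^2)=O(\varepsilon B\delta_j^2).
\]
By \eqref{eq:outliers} and $\PP(N_j\ge1)\le\min\{1,CB\delta_j\}$, the last term has expectation $O(\lambda^{5/2}\zeta B\delta_j^2)$. For the first term we use \eqref{eq:palm}, the uniform continuity of $f$, and $a_{j-1}^2=(2v(\theta)\ell_{j-1}+O(\varepsilon))\delta_{j-1}^2$. Altogether,
\[
\EE\mathcal R_j\le Bd_j\delta_{j-1}^2\big(\ell_{j-1}\EE[f(\vartheta')v(\vartheta')]+o(1)\big).
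\]
If there is one block, then $\EE[f(\vartheta')v(\vartheta')]=2\kappa$. If there are several, both sides equal $f(q)v(q)+o(1)$ for every $\nu$ allowed by (C2), by the quantile estimate used for (C2). Moreover $\sum_{j=2}^Jd_j\delta_{j-1}^2=O(\lambda^2)$. Since $d_j/n_{j-1}=(1+o(1))\ln(n_j/n_{j-1})$, comparison with an integral gives
\[
\sum_{j=2}^Jd_j\delta_{j-1}^2\ell_{j-1}=\sum_{j=2}^J\frac{d_j}{n_{j-1}}(\lambda-\ln n_{j-1})_+\le(1+o(1))\frac{\lambda^2}{2}.
\]
Hence $\sum_{j\ge J_0+2}\EE\mathcal R_j\le(\kappa+o(1))B\lambda^2$.

For $2\le j\le J_0+1$, inequality \eqref{eq:phase} holds with $12\delta_j$ in place of $a_{j-1}$ and without $O_{j-1}$. So $\EE\mathcal R_j\le CBd_j\delta_j^2$, and these phases cost $O(\lambda\ln\lambda)$ per arm in total. Phase $1$ has $O(\lambda^{3/2})$ sampling rounds. The coarse phases were measured against the optima of the cells. They have $O(\lambda^{23/2})$ sampling rounds, so by Lemma~\ref{lem:coarse}(iii), measuring them against the optimum of the block adds $O(\lambda^{25/2})\le b$ per cell.

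{\bf Wrong rejections} For $J_0<j<j^*$, let $W_j$ count the arms rejected in phase $j$ whose means are at least $\theta-u_j$. Set $W_j=0$ otherwise, and on runs that are not clean. Such an arm is a challenger, so $N_j\ge1$ and $|\mu_k-\theta|\le5\delta_j$. By \eqref{eq:threshold} and \eqref{eq:psi}, it satisfies
\[
\hat\mu_{k,j}\le\mu_k-(\psi_j(\mu_k)+\varepsilon)\delta_j .
\]
With $x=\lambda\ell_j+\lambda^{1/3}$ we have
\[
\sqrt{2v(\mu_k)x/n_j}+x/n_j\le(\psi_j(\mu_k)+\varepsilon^2+2\delta_j)\delta_j\le(\psi_j(\mu_k)+\varepsilon)\delta_j .
\]
By Bernstein's inequality, this deviation has probability at most $e^{-x}\le\zeta n_j/T$ given $\mu$. When $N_j\ge1$, at most $N_j+1\le2N_j$ means are within $5\delta_j$ of $\theta$. Therefore
\begin{equation}\label{eq:W}
\EE[W_j\mid\mu]\le2N_j\zeta n_j/T .
\end{equation}
Each of the best $m$ arms of $S_j$ that is rejected is counted in $W_j$. By \eqref{eq:band}, it follows that $\OPT(S_j)-\OPT(S_{j+1})\le17\delta_jW_j$. These losses last at most $T$ rounds, so their expected total cost is at most
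\[
17T\sum_j\delta_j\EE W_j\le C\zeta B\sum_j\delta_j^2n_j\le CJ\lambda\zeta B=o(B).
\]

{\bf After alignment is lost} Suppose that $j^*=j\le J$. By Lemma~\ref{lem:coarse}, $S_{J_0+1}$ contains $m$ optimal arms and all arms with means in $[\theta-u_j,\theta)$. Fewer than $m$ of these arms remain in $S_j$. Since $u_j\le u_i$ for $i<j$, condition (C1) gives
\[
\sum_{i<j}W_i\ge\max\{1,\ cBu_j-C\lambda\}\ge c\lambda^{-4/3}Q_j .
\]
For the last inequality, note that either $cBu_j\ge2C\lambda$, or $Q_j=O(\lambda^{4/3})$. If $\mu$ satisfies (C1), then $N_in_i\le Q_in_i\le Q_jn_j$ for $J_0<i<j$. Markov's inequality and \eqref{eq:W} now give
\begin{equation}\label{eq:jstar}
\PP(j^*=j,\text{ clean}\mid\mu)\le C\lambda^3\zeta n_j/T .
\end{equation}

Consider any sampling round from phase $j=j^*$ onwards, and assume $s_j\ge1$, since otherwise nothing more is lost. The active players occupy $m$ arms of $S_j$, so they miss at most $s_j$ of its best $m$ arms. Each missed arm is a challenger, a rejected former challenger, or one of the last $g_j$ incumbents. By \eqref{eq:order} and \eqref{eq:rank}, its mean is at most $\theta+G_{g_j-1}+5\delta_j$. Its replacement has mean at least $\theta-12\delta_j$.

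By \eqref{eq:H}, the regret of this round against $\OPT(S_j)$ is thus at most $17\delta_jN_j+H_j$. This bound depends only on $\mu$, and its expectation is $O(B\delta_j^2)$. By \eqref{eq:jstar}, all such rounds cost at most
\[
\sum_{j\le J}T\cdot CB\delta_j^2\cdot\lambda^3\zeta n_j/T=CJ\lambda^4\zeta B=o(B)
\]
in expectation. Adding the aligned phases, the wrong rejections and this term proves the bound for sampling rounds.

{\bf Communication with several cells} Here $L=w$, and bits are read correctly by Lemmas~\ref{lem:setup}(iii) and~\ref{lem:coarse}(ii). Before retirement, messages have $O(\ln\lambda)$ bits. By Lemma~\ref{lem:sort}, there are $O(J_0Aw\ln^3\lambda)=O(\lambda^{11/6}\ln^4\lambda)$ communication rounds, each costing at most $B$.

After retirement, messages have $O(\lambda)$ bits, and there are $O(JAw\lambda^3)=O(\lambda^{35/6})$ communication rounds. In each of them an active player loses at most one unit and disturbs at most one retired player. A round therefore costs at most $2m=O(B\lambda^{-4})$, for a total of $O(B\lambda^{11/6})$.

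{\bf Communication with one cell} Here $B=K<2b$. The average $\bar\mu$ is also the average of $(\mu_k+\mu_{k'})/2$ over all pairs. By convexity,
\[
\EE\bar\mu^{-3/2}\le\EE\big((\mu_1+\mu_2)/2\big)^{-3/2}\le C .
\]
Lemma~\ref{lem:setup}(ii) and H\"older's inequality give $\EE[L\indic_{\mathcal F}]\le Cw\,\PP(\mathcal F)^{1/3}$ for every event $\mathcal F$ that implies a clean run.

Let $J_1$ be the first $j$ with $n_j\ge\lambda^{100}$. Up to phase $J_1$, communication uses $O(\varepsilon^{-1}A\ln^4\lambda)$ slots, at expected cost $O(B\lambda^{11/6}\ln^4\lambda)$. It continues afterwards only if phase $J_1$ has a challenger, which requires $N_{J_1}\ge1$ or $j^*<J_1$. By \eqref{eq:moments} and \eqref{eq:jstar}, this happens on a clean run with probability $O(\lambda^{-30})$. The remaining $O(JA\lambda^3)$ slots then have expected cost $O(B\lambda^{35/6-10})=o(B)$. This completes the proof.

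\subsection{Proof of Theorem~\ref{th:upper}}

If there is one block, apply Lemma~\ref{lem:fine}. Runs that are not clean add at most $MT\cdot T^{-2}$.

If there are several blocks, then by \eqref{eq:phi} the optimum of the whole system is at most the sum of $\Phi(q)$ over the blocks. It suffices to bound the regret of each block against its own $\Phi(q)$. On a clean run, \eqref{eq:phi}, (C1) and (C2) show that $\Phi(q)$ exceeds the optimum of the block by at most $C\lambda$. This adds $C\lambda T=o(B)$ to the bounds of Lemma~\ref{lem:fine}, since $B\ge bT$. On any run the regret against $\Phi(q)$ is at most $T(\nu+B)$. As $\EE\nu^2\le2B^2$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:setup} show that runs that are not clean contribute $O(B)$.

Summing these expectations over the blocks proves the theorem. No union bound over blocks is taken, which is why the error term does not depend on $K$.

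\subsection{Proof of Theorem~\ref{th:lower}}

We integrate a change-of-measure bound against the prior, as in \cite{lai}. Let $\tau_k\le T$ be the number of pulls of arm $k$, and let $\kl$ be the Bernoulli relative entropy. We use the following standard inequality \cite{garivier}. If $\mu$ and $\mu'$ differ only in coordinate $k$, then for every event $\mathcal F$ determined by the history,
\begin{equation}\label{eq:change}
\EE_\mu[\tau_k]\,\kl(\mu_k,\mu'_k)\ge\PP_\mu(\mathcal F)\ln\frac1{\PP_{\mu'}(\mathcal F)}-\ln2 .
\end{equation}

{\bf Reduction to one arm} For every $z\in[\mu_{(M+1)},\mu_{(M)}]$, the regret given $\mu$ equals
\[
\sum_k\Big((z-\mu_k)_+\EE_\mu[\tau_k]+(\mu_k-z)_+\EE_\mu[T-\tau_k]\Big).
\]
Choose $k$ uniformly, and let $Z$ consist of $k$ and the other $K-1$ means. Let $\vartheta$ be the $M$-th largest of these means. It equals $\mu_{(M)}$ if $\mu_k<\vartheta$, and $\mu_{(M+1)}$ if $\mu_k>\vartheta$. Given $Z$, write $\EE_y$ and $\PP_y$ for the model with $\mu_k=\vartheta+y$, and put
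\[
U^-=\int_0^{\vartheta}xf(\vartheta-x)\EE_{-x}[\tau_k]\,dx,\qquad
U^+=\int_0^{1-\vartheta}yf(\vartheta+y)\EE_y[T-\tau_k]\,dy .
\]
The two extreme choices of $z$ give $\EE U^-\le R(T)/K$ and $\EE U^+\le R(T)/K$. We may assume $R(T)\le f_+K\lambda^2$, since otherwise there is nothing to prove. Then $\PP(U^+>\lambda^3)\le f_+/\lambda$.

{\bf Pulls of a suboptimal arm} Fix $\gamma\in(0,1/4)$. In the rest of this proof, $o(1)$ depends only on $f$ and $\gamma$. Fix $Z$ with $U^+\le\lambda^3$ and $\gamma\le\vartheta\le1-\gamma$. We claim that for $T^{-1/2+\gamma}\le x\le1/\lambda$,
\begin{equation}\label{eq:pulls}
\EE_{-x}[\tau_k]\ge(1-o(1))\frac{2v(\vartheta)\ln(Tx^2)}{(1+2\gamma)^2x^2}.
\end{equation}
This is clear if $\EE_{-x}[\tau_k]\ge\lambda/x^2$. Otherwise the event $\mathcal F=\{\tau_k\le T/2\}$ satisfies $\PP_{-x}(\mathcal F)\ge1-2\lambda T^{-2\gamma}$. Since $U^+\le\lambda^3$, some $y\in[\gamma x,2\gamma x]$ has $\EE_y[T-\tau_k]\le\lambda^3/(f_-\gamma^2x^2)$, and so
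\[
\PP_y(\mathcal F)\le\frac{2\lambda^3}{f_-\gamma^2x^2T}.
\]
As $\ln(Tx^2)\ge2\gamma\lambda$, the right side of \eqref{eq:change} is at least $(1-o(1))\ln(Tx^2)$. Taylor's formula gives $\kl(\vartheta-x,\vartheta+y)\le(1+o(1))(1+2\gamma)^2x^2/(2v(\vartheta))$. This proves \eqref{eq:pulls}.

{\bf Integration} The integral of $\ln(Tx^2)/x$ over this range of $x$ is $(1-4\gamma^2-o(1))\lambda^2/4$. By uniform continuity of $f$,
\[
U^-\ge(1-o(1))\frac{1-4\gamma^2}{(1+2\gamma)^2}\,\frac{f(\vartheta)v(\vartheta)}{2}\,\lambda^2 .
\]
The excluded values of $Z$ contribute at most $f_+\gamma+f_+^2/\lambda$ to $\EE[f(\vartheta)v(\vartheta)]$, because $v\le\gamma$ outside $[\gamma,1-\gamma]$. Thus $R(T)/(K\lambda^2)\ge\kappa-2f_+\gamma-o(1)$, uniformly in $K$, $M$ and the algorithm. Letting $\gamma$ tend to $0$ completes the proof.

\subsection{Proof of Proposition~\ref{prop:teams}}

Condition on the assignment of players to sets. Consider a set with $B$ arms and $\nu$ players, and let $n(x)$ be the number of its means above $x$. Its players earn at most $\OPT=\int_0^1\min\{\nu,n(x)\}\,dx$ per round, and
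\begin{equation}\label{eq:excess}
\Phi(q)-\OPT=\int_0^q(\nu-n(x))_+\,dx+\int_q^1(n(x)-\nu)_+\,dx .
\end{equation}
The variable $n(q)$ is binomial with parameters $B$ and $M/K$. Let $Y$ be the difference of two independent copies of it. By H\"older's inequality,
\[
2\,\EE|n(q)-\nu|\ge\EE|Y|\ge(\EE Y^2)^{3/2}(\EE Y^4)^{-1/2}\ge c\sqrt B .
\]
So the expectations of the two integrands at $q-t$ and $q+t$ sum to at least $c\sqrt B-2f_+Bt$. Integrating over $0\le t\le c'/\sqrt B$, for a small constant $c'$, shows that \eqref{eq:excess} has expectation at least $c$.

For the whole system, \eqref{eq:excess} is at most $|\mu_{(M)}-q|\,|n(q)-M|$. These two factors have second moments $O(1/K)$ and $O(K)$, so the expectation is at most $C$. Since $\Phi$ is additive, the optimum of the whole system exceeds the sum of the $D$ optima by at least $cD-C$ in expectation. This amount is lost in every round.

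\section{Additional Subroutine}\label{app:count}

\alg{Count} uses a fixed balanced binary tree whose leaves are the $B$ channels of the cell. A node is \emph{occupied} if some leaf below it is a seat. The player with the leftmost such seat is its \emph{representative}. There are at most $B/2$ internal nodes at each depth, so each of them can be given its own nonzero channel.

\begin{algorithm}[h]
\caption{\alg{Count} (within a cell; idle players use channel $0$)}
\begin{algorithmic}
\FOR{each depth from the bottom up, in parallel over the internal nodes}
\STATE The representatives of the two children send each other the numbers of players and of vetoes in their subtrees
\STATE \textit{\# an unoccupied child sends nothing, which is read as two zeros}
\ENDFOR
\FOR{each depth from the top down, in parallel over the internal nodes}
\STATE If both children are occupied, the left representative sends the right one the totals at the root and the number of seats to the left of the right child
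\ENDFOR
\STATE Each player's rank is one plus the number of seats to the left of her own
\end{algorithmic}
\end{algorithm}

After the exchange at a node, the representatives of its children know the totals at that node and know which of them represents it. In the second pass, induction on the depth shows that each representative learns the totals at the root and the number of seats to the left of her node. Every message has $O(\ln b)$ bits and the tree has depth $O(\ln b)$. The routine is padded to a common length of $O(\ln^2b)=O(\ln^2\lambda)$ slots.

\end{document}
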